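# Private ERM with Partially Sensitive Features: A Characterization of Learnability and Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some features are sensitive, the cost of privacy should be governed by how a model uses those features. We prove this for arbitrary binary hypothesis classes. Let $d$ be the VC dimension of a class, and let $L$ be the largest Littlestone dimension obtained by freezing the insensitive features. We show that the class is learnable under approximate semi-sensitive differential privacy if and only if $d$ and $L$ are finite. Our algorithm has excess empirical risk $\tilde O(dL/(\epsilon n))$, which is worst-case optimal up to logarithmic factors. The sensitive domain and the Littlestone dimension of the whole class may both be infinite. We then remove the leakage caused by correlated features. Given $\tilde O(d/\alpha)$ public samples of the insensitive features alone, the same algorithm reaches excess risk $\alpha$ under standard differential privacy, with the same bound on the private sample size. It therefore satisfies correlation-aware privacy for every correlation structure.

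## 1 Introduction

Differential privacy (DP) protects an entire record, and this sharply limits what can be learned. A binary class is privately learnable only if its Littlestone dimension is finite [ALMM19], which excludes even a threshold on one numerical feature. Often, however, only part of a record is secret. An advertiser may know the time and price of an impression, while the user's query and purchase are confidential.

Semi-sensitive DP [SKKM23, GKK+24] protects only the secret part. Wang, Zhang and Cummings [WZC26] point out that the exposed part may reveal the secret through correlation. They propose CorrDP, which gives insensitive features a privacy budget that depends on this correlation. Both lines of work seek guarantees for empirical risk minimization (ERM) in which the sensitive features determine the cost of privacy. Their guarantees rely on linear models, convexity with a finite sensitive domain, or coordinatewise conditions on gradients.

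For general classes, only the two extremes have been characterized. If only the label is sensitive, learnability is equivalent to finite VC dimension [CH11, BNS13]. If everything is sensitive, it is equivalent to finite Littlestone dimension [ALMM19, BLM20]. We address two questions about the cases in between: (1) What can be learned when some features are sensitive, and at what rate? (2) Can it still be learned without leakage through correlated features?

**Contributions.** Let $d$ be the VC dimension and $L$ the *sensitive Littlestone dimension* (Definition 2.2).

1. **A Characterization of Learnability:** A class is learnable under semi-sensitive DP exactly when $d,L<\infty$. In that case it is learnable properly and agnostically (Theorem 4.2).
2. **Near-Optimal Rates:** Excess empirical risk $\tilde O(dL/(\epsilon n))$ is attainable for every class (Corollary 3.4). The product $dL$ is necessary in the worst case (Theorem 3.5).
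3. **Protection against Arbitrary Correlation:** A small public sample of the insensitive features upgrades the guarantee to standard DP at the same rate (Theorem 4.1). The sample needs no sensitive features and no labels.
4. **A Consequence for Standard DP:** Suppose the domain splits into $N$ parts, each of Littlestone dimension at most $L$. Then standard DP allows excess risk $\tilde O(d(L+\log N)/(\epsilon n))$ without public data (Corollary 3.4). The Littlestone dimension of such a class can be linear in $N$.

Throughout, $\tilde O$ hides logarithms of $n,d,L,1/\alpha,1/\epsilon$ and $1/\delta$.

### 1.1 Related work

**Partially sensitive records.** For convex Lipschitz losses and a finite sensitive domain $\mathcal S$, Ghazi et al. [GKK+24] obtain bounds polylogarithmic in $|\mathcal S|$. Shen et al. [SKKM23] study linear classification, and [WZC26] study gradient descent with unequal noise across coordinates. For a general class, applying the exponential mechanism as in [KLN+08] gives excess risk $O(d\log(n|\mathcal S|)/(\epsilon n))$. This can beat our bound for small $\mathcal S$, but it is vacuous for infinite $\mathcal S$. We know of no earlier characterization for this model.

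**Littlestone classes.** Under standard DP, the dependence of the sample complexity on the Littlestone dimension $\lambda$ was reduced to $\tilde O(\lambda^6)$ [GGKM21], to $\tilde O(\lambda^5)$ [Lyu25], and then to $O(\lambda\log\lambda)$ by Moran and Yan [MY26]. These bounds do not give our results. Even after restriction to the $n$ observed insensitive values, $\lambda$ can be as large as $n$ (Example 2.3). Stemmer and Tsfadia [ST26] prove a lower bound of order $\lambda\log\lambda$ at VC dimension two. Our lower bound combines theirs with a direct sum, a technique developed for standard DP in [DS26].

**Public data.** Every VC class is privately learnable given public unlabeled examples [BNS13, ABM19]. One approach labels the public examples privately and fits a model to them [PAE+17, BTT18]. These methods need public examples containing *all* features. We adapt the approach to public examples whose sensitive features are missing.

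## 2 Sensitive Littlestone dimension: setup and mechanisms

A feature vector is $x=(u,s)\in\mathcal X=\mathcal U\times\mathcal S$, where $u$ is insensitive and $s$ is sensitive. We take $\mathcal X$ countable only to avoid questions of measurability. A database $D$ consists of $n$ records $(u_i,s_i,y_i)$ with $y_i\in\{0,1\}$, and $H\subseteq\{0,1\}^{\mathcal X}$ is a hypothesis class. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Definition 2.1 (Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-*DP* if
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all events $E$ and all $D,D'$ differing in one record. It is *semi-sensitive* $(\epsilon,\delta)$-DP if this holds whenever $D,D'$ differ in one pair $(s_i,y_i)$.

CorrDP also constrains a change from $u_i$ to $u_i'$. Its budget is $\epsilon$ divided by a distance in $[0,1]$, which is at least the total variation distance between the laws of $s$ given $u_i$ and given $u_i'$. Thus DP implies CorrDP for every correlation structure. Unlike [WZC26], we also protect labels.

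The Littlestone dimension $\operatorname{Ldim}(G)$ is the largest depth of a complete binary decision tree whose every branch is realized by a member of $G$. We set $\operatorname{Ldim}(\emptyset)=-1$.

**Definition 2.2 (Sensitive Littlestone Dimension).** The *slice* at $u$ is $X_u=\{u\}\times\mathcal S$. The sensitive Littlestone dimension of $H$ is
$$L=\sup_{u\in\mathcal U}\operatorname{Ldim}(H|_{X_u}).$$
For a tuple $I$ of insensitive values, $X_I$ denotes the union of their slices.

**Example 2.3.** Let $u$ be a positive integer and $s$ a binary string. For an infinite binary sequence $\omega$, let $h_\omega(u,s)=1$ if $s$ is the length-$u$ prefix of $\omega$. Then $d=L=1$, while the Littlestone dimension on any $n$ distinct slices is $n$.

**Example 2.4.** Let $g_\theta$ be a ReLU network of fixed architecture with $r$ outputs, and let $\psi:\mathcal S\to\mathbb R^r$ be any map. The class $\mathbf 1[\langle g_\theta(u),\psi(s)\rangle=0]$ has finite VC dimension. It also has $L\le r$: on one slice, predicting $1$ exactly on the span of earlier positive examples makes at most $r$ mistakes. The class can contain thresholds in $u$, so its Littlestone dimension can be infinite. In contrast, thresholds on one rational *sensitive* feature have $L=\infty$.

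### 2.1 An exponential mechanism for Littlestone classes

**Definition 2.5.** A function $f:Z\to\{0,1\}$ is *$k$-locally in* $G\subseteq\{0,1\}^Z$ if on every set of at most $k$ points it agrees with some member of $G$. A finitely supported distribution $\pi$ over functions *$\gamma$-represents* $f$ on $Z$ if $\Pr_{g\sim\pi}[g(x)\ne f(x)]\le\gamma$ for every $x\in Z$.

**Theorem 2.6 (Private Selection).** Let $G\subseteq\{0,1\}^Z$ be a fixed nonempty class with $\operatorname{Ldim}(G)\le\lambda$, and let $k,\lambda\ge1$ be integers. Suppose each score $q_D:G\to\mathbb R$ takes finitely many values, and $|q_D-q_{D'}|\le1$ for neighbors. For $\epsilon,\delta,\beta\in(0,1]$ there is an $(\epsilon,\delta)$-DP mechanism whose output is, with probability at least $1-\beta$, $k$-locally in
$$\{g\in G:q_D(g)\le\min q_D+\Delta\},\qquad \Delta=\frac C\epsilon\Big(\lambda\log\frac{2(k+\lambda)}\delta+\log\frac1\beta\Big).$$

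Near-linear dependence on $\lambda$ was established for learning by Moran and Yan [MY26], whose approach also uses a notion of rank. We claim no priority for that dependence. We need arbitrary scores and the local conclusion, so Appendix A.2 gives a full proof. The local conclusion and the next lemma follow the use of irreducibility and minimax in [GGKM21].

Write $\operatorname{net}(\gamma)=\lceil C_1d\gamma^{-1}\log(2/\gamma)\rceil$, where $C_1$ is the absolute constant in fact (F2) of Appendix A.1.

**Lemma 2.7.** Suppose $G$ has VC dimension at most $d$ and finite Littlestone dimension. If $f$ is $\operatorname{net}(\gamma)$-locally in $G$, then some distribution on $G$ $\gamma$-represents $f$.

## 3 Semi-sensitive ERM

Let $\operatorname{err}_D(g)$ be the number of records that $g$ misclassifies. The excess empirical risk is
$$R(g)=\tfrac1n\Big(\operatorname{err}_D(g)-\min_{h\in H}\operatorname{err}_D(h)\Big).$$

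**Assumption 3.1.** We have $1\le d,L<\infty$, $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

For weights $w_i\in[0,1]$, write $W=\sum_iw_i$ and
$$\operatorname{err}_w(h)=\sum_iw_i\mathbf 1[h(x_i)\ne y_i],\qquad \operatorname{dist}_w(h,h')=\sum_iw_i\mathbf 1[h(x_i)\ne h'(x_i)].$$

### 3.1 Slice-ERM algorithm and guarantees

By VC theory, $O(d)$ suitably chosen data points determine a hypothesis up to a constant fraction of the data. We cannot reveal these points, but we can privately choose slices that do the same job. On $O(d)$ slices the Littlestone dimension is $O(dL)$. Those slices may contain almost no data, so we score a function on them by its best extension to the whole database.

Theorem 2.6 may return a function outside the class, and Lemma 2.7 only replaces it by a mixture. We therefore score a choice of slices by how well it determines mixtures:
$$\phi(I)=\sup_\nu\ \mathbb E_{(h,h')\sim\nu}\operatorname{dist}_w(h,h'). \tag{1}$$
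Here $\nu$ ranges over finitely supported distributions on $H\times H$ such that $\Pr_\nu[h(x)\ne h'(x)]\le2\gamma$ for every $x\in X_I$. This constraint involves entire slices, so it does not depend on the data.

**Algorithm 1 (Slice-Learn).** *Input:* a public list $U$ of $N\ge1$ insensitive values, weighted records, and parameters $\alpha\in(0,1]$, $\epsilon$, $\delta$.

1. Set $m=\operatorname{net}(\alpha)$, $\gamma=\alpha/(8m)$ and $k=\operatorname{net}(\gamma)$.
2. Draw $I\in U^m$ with probability proportional to $e^{-\epsilon\phi(I)/4}$.
3. Obtain $f$ from Theorem 2.6 with privacy $(\epsilon/2,\delta)$, class $G=H|_{X_I}$, $\lambda=mL$, and score
$$q(g)=\min\{\operatorname{err}_w(h):h\in H,\ h|_{X_I}=g\}.$$
4. Output $h\sim\pi_{I,f}$. Here $\pi_{I,f}$ is a distribution on $H$, depending only on $(I,f)$, that $\gamma$-represents $f$ on $X_I$. If none exists, output a fixed member of $H$.

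To reach a $1/n$ rate, we combine Algorithm 1 with boosting by majority [Fre95]; see [BCS20] for private boosting. We handle label noise by relabeling a hidden subsample, following [BNS15, LWY25].

**Algorithm 2 (Slice-ERM).** *Input:* the list $U$, a database $D$, and parameters $\epsilon,\delta$.

1. Let $\rho=\epsilon/10$, let $J$ be the least odd integer with $J\ge8\log n$, and put
$$\Psi_j(a)=\Pr[a+\operatorname{Bin}(J-j,1/4)>J/2].$$
2. Consider the pairs $(T,p)$ with $T\subseteq[n]$ and $p=(h(x_i))_{i\in T}$ for some $h\in H$. Let $Q_D(T,p)$ be the least value of $\operatorname{err}_D(h)$ among such $h$. Draw a pair with probability proportional to $\rho^{|T|}e^{-\rho Q_D(T,p)}$.
3. Give each record $i\in T$ the label $p_i$. Give all other records weight zero.
4. For $j=1,\dots,J$, let $a_i$ count the errors of $h_1,\dots,h_{j-1}$ on $(x_i,p_i)$, and set $w_i=\Psi_j(a_i+1)-\Psi_j(a_i)$ for $i\in T$. Obtain $h_j$ from Algorithm 1 with parameters $(1/40,\,1/J,\,\delta/J)$.
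5. Output the majority vote $g$ of $h_1,\dots,h_J$.

**Theorem 3.2 (Privacy Guarantee).** For every fixed list $U$, both algorithms are $(\epsilon,\delta)$-DP. For Algorithm 1, neighbors may differ in one record together with its weight.

**Theorem 3.3 (Utility Guarantee).** Under Assumption 3.1, if every $u_i$ appears in $U$, then Algorithm 2 satisfies
$$\mathbb E R(g)=O\left(\frac{d\log^2n}{\epsilon n}\Big(L\log\frac n\delta+\log N\Big)\right).$$

The proofs are in Appendices A.3 and A.4.

**Corollary 3.4.** Under Assumption 3.1:

(a) Semi-sensitive $(\epsilon,\delta)$-DP allows $\mathbb ER=O\big(dL\log^2n\log(n/\delta)/(\epsilon n)\big)$.

(b) With output in $H$, it allows $\mathbb ER=O\big(\sqrt{dL\log n\log(n/\delta)/(\epsilon n)}\big)$.

(c) For i.i.d. records, it allows expected excess population risk $\alpha$ with
$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{dL}{\alpha\epsilon}\Big).$$
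The first term is unnecessary for realizable distributions.

(d) If $|\mathcal U|=N<\infty$, the bound of Theorem 3.3 holds under standard DP.

Part (d) applies to any partition of a domain into $N$ parts. Take $u$ to be the index of the part, and set hypotheses to zero on mismatched pairs $(u,s)$.

**Extension to other losses.** Let $\ell(\theta;u,s)\in[0,1]$ be any loss, with the label included in $s$. Give each record the binary label $0$ and an independent public threshold $t_i$, uniform on $\{0,1/n,\dots,(n-1)/n\}$. Apply part (b) to the class $\mathbf 1[\ell(\theta;u,s)>t]$, treating $(u,t)$ as insensitive, and let $d,L$ be the dimensions of this class. Each indicator has mean within $1/n$ of the loss. By (F3), the empirical means deviate uniformly by $\tilde O(\sqrt{d/n})$ in expectation. The resulting $\theta$ thus has expected excess empirical loss $\tilde O(\sqrt{dL/(\epsilon n)})$, without convexity or smoothness. For the multiclass loss $\mathbf 1[g_\theta(u)\ne s]$ we have $L\le1$, however many labels there are.

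### 3.2 Lower bound

**Theorem 3.5.** For all integers $d\ge2$ and $L\ge1$ there is a class, with VC dimension at most $d$ and sensitive Littlestone dimension at most $L$, for which the following holds. Let $\epsilon\le c$, $n\ge CdL\log(2L)/\epsilon$ and $\delta\le cn^{-1.1}$. Every semi-sensitive $(\epsilon,\delta)$-DP algorithm, proper or not, has a realizable database on which
$$\mathbb ER\ge\frac{c\,dL\log(2L)}{\epsilon n}.$$

Our upper bound passes from individual slices to the whole class. This step fails for pure DP. The next class has slices consisting of point functions, whose pure-DP sample complexity does not depend on the domain size [BNS19]. The class was used for standard DP by Feldman and Xiao [FX14].

**Proposition 3.6.** Let $p\ge11$ be prime and $\mathcal U=\mathcal S=\mathbb F_p$. The class $\mathbf 1[s=au+b]$ has $d=2$ and $L=1$. A semi-sensitive $(\epsilon,0)$-DP learner that reaches error $1/10$ with probability $1/2$ on every realizable distribution needs $n\ge\epsilon^{-1}\log(p/2)$.

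Both proofs are in Appendix A.5.

## 4 Protecting correlated features in Slice-ERM

By Theorem 3.2, the list $U$ is the only unprotected input to Slice-ERM. We now take it from an independent source, such as a census or a known feature distribution. It need not contain any value that occurs in the database.

**Theorem 4.1 (Guarantees with Public Insensitive Features).** Let $D$ consist of $n$ i.i.d. records from $P$. Let $U$ consist of $N\le n$ independent draws from the marginal of $P$ on $\mathcal U$, independent of $D$. Under Assumption 3.1, Algorithm 2 is $(\epsilon,\delta)$-DP in $D$, and hence $(\epsilon,\delta)$-CorrDP. Its expected excess population risk is
$$O\left(\log n\sqrt{\frac dn}+\frac{d\log^3n}{N}+\frac{dL\log^2n\log(n/\delta)}{\epsilon n}\right).$$
The first term is unnecessary if $P$ is realizable.

The proof, in Appendix A.6, completes each public value with a sensitive value drawn from its true conditional law. The algorithm never sees these values. They serve only to show that $U$ contains a good choice of slices, so no correlation has to be estimated.

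We can now state the characterization. Call $H$ *learnable* in a privacy model if, for all $\alpha,\epsilon\in(0,1]$ and all sufficiently large $n$, some $(\epsilon,n^{-3})$-private algorithm using $n$ records has expected excess population risk at most $\alpha$ on every distribution under consideration.

**Theorem 4.2 (Characterization).** For every nonempty binary class $H$, the following are equivalent.

(a) $d<\infty$ and $L<\infty$.

(b) $H$ is learnable under semi-sensitive DP on realizable distributions.

(c) $H$ is learnable under semi-sensitive DP on all distributions, with output in $H$.

(d) $H$ is learnable under standard DP on all distributions, given $n$ additional public draws of the insensitive features.

**Remark 4.3 (CorrDP without public information).** Fix a CorrDP distance, and suppose two values $a,b\in\mathcal U$ induce conditional laws at total variation distance $v>0$. Every $u$ is then at distance at least $v/2$ from $a$ or from $b$. Passing through these values, any record can be changed into any other in at most four steps, with total budget at most $6\epsilon/v$. So $(\epsilon,\delta)$-CorrDP with protected labels implies $(6\epsilon/v,\,4e^{6\epsilon/v}\delta)$-DP. By [ALMM19], distribution-free learning under this fixed distance requires $\operatorname{Ldim}(H)<\infty$. The public sample weakens this requirement to $d,L<\infty$.

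## 5 Discussion

Learning with partially sensitive features requires finite VC dimension overall and bounded Littlestone dimension on each slice. The product of these dimensions gives the worst-case cost of privacy. With a public sample of the insensitive features, the same bound holds while whole records are protected.

Several limitations remain. The algorithms are information-theoretic, and we make no claim about running time. The upper and lower bounds differ by logarithmic factors. The $1/n$ rate uses a majority vote, and for outputs in $H$ we prove only a $1/\sqrt n$ rate. Finally, our optimality statement is over classes with given $d$ and $L$. It would be interesting to bound the sample complexity of each class by a polynomial in $d$ and the private sample complexity of its hardest slice.

## A Omitted Proofs

### A.1 Standard facts

**(F1) Sauer's lemma.** A class of VC dimension $d$ has at most $(r+1)^d$ patterns on $r$ points.

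**(F2) Nets [HW87].** Let $\mathcal F$ be a family of sets of VC dimension at most $d$, or the family of sets $\{h\ne h'\}$ with $h,h'\in H$, which has VC dimension $O(d)$. For a suitable $C_1$, every distribution has at most $\operatorname{net}(\gamma)$ points in its support that meet every member of $\mathcal F$ of measure at least $\gamma/2$.

**(F3) Uniform convergence [BBL05].** Suppose $\mathcal F$ has at most $M$ patterns on $2r$ points. For $r$ independent points, the expected largest deviation of an empirical frequency from its mean is $O(\sqrt{\log(2M)/r})$. If the points are i.i.d. from $P$, then with probability at least $1-\beta$ the number $\hat c(A)$ of points in each $A\in\mathcal F$ satisfies
$$\hat c(A)\le2rP(A)+b,\qquad rP(A)\le2\hat c(A)+b,\qquad b=C\log(2M/\beta).$$

**(F4) Littlestone dimension [Lit88].** If $0\le\operatorname{Ldim}(G)<\infty$, then at each point at least one of the two labels strictly lowers the dimension when imposed on $G$. The dimension also equals the optimal online mistake bound. Running one online learner per slice therefore gives $\operatorname{Ldim}(H|_{X_I})\le mL$ for an $m$-tuple $I$.

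**(F5) Minimax [HLM21].** Suppose the rows of a possibly infinite $0/1$ payoff matrix form a class of finite Littlestone dimension. Then the inf-sup and sup-inf values over finitely supported mixed strategies are equal.

### A.2 Proofs of Theorem 2.6 and Lemma 2.7

*Proof of Theorem 2.6.* Put
$$\kappa=k+\lambda+1,\qquad t=\kappa(\lambda+1),\qquad \eta=\delta/9,\qquad \Lambda=5t/\eta.$$
For a finite partial function $\sigma$, let $G_\sigma$ be the set of its extensions in $G$, and let $\ell(\sigma)=\operatorname{Ldim}(G_\sigma)$. Call $\sigma$ *admissible* if $|\sigma|+\ell(\sigma)\le k+\lambda$. Every $\sigma$ of size at most $k$ is admissible, and every admissible $\sigma$ has size at most $\kappa$. A new labeled point is a *drop* for $\sigma$ if adding it strictly lowers $\ell$. Adding a drop preserves admissibility.

For each $f:Z\to\{0,1\}$, define
$$a_D(\sigma)=\Lambda^{\ell(\sigma)}\max_{g\in G_\sigma}e^{-\epsilon q_D(g)/2},\qquad v_D(f)=\min\{a_D(\sigma):\sigma\subseteq f\text{ admissible}\},$$
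where $a_D(\sigma)=0$ if $G_\sigma=\emptyset$. The minimum exists because $a_D$ takes finitely many values. Fix a minimizer $\sigma_f$. Adding a drop divides $a_D$ by at least $\Lambda$. For a finite set $K$, write $v_D(K)=\sum_{g\in K}v_D(g)$.

Call a set of functions *$t$-separated* if some decision tree of depth at most $t$, querying function values, sends its members to distinct leaves.

**Step 1: each function dominates the other extensions of $\sigma_f$.** We claim that for every $f$ and every $t$-separated $K$,
$$\sum_{g\in K\setminus\{f\},\ g\supseteq\sigma_f}v_D(g)\le\eta\,v_D(f). \tag{2}$$
If $v_D(f)=0$, all terms vanish. Otherwise consider a term with $v_D(g)>0$. Follow the path of $g$ in the separating tree. Start with $\tau=\sigma_f$, and add a queried point and its answer to $\tau$ whenever they form a drop.

The partial function $\tau$ depends only on the path so far. It stays admissible and contained in $g$, so $G_\tau\ne\emptyset$. By (F4), at each node at most one answer consistent with $\tau$ is not a drop. The positions and answers of the drops therefore determine the leaf. Hence at most $(2t)^j$ positive terms have exactly $j$ drops, and each is at most $\Lambda^{-j}v_D(f)$.

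At most one positive term has no drops. Its function $g$ differs from $f$ at some $x$. By minimality of $\sigma_f$, the pair $(x,f(x))$ is not a drop for $\sigma_f$. Thus $(x,g(x))$ is a drop, and $v_D(g)\le v_D(f)/\Lambda$. Now (2) follows from
$$\frac1\Lambda+\sum_{j\ge1}\Big(\frac{2t}\Lambda\Big)^j\le\frac{5t}\Lambda=\eta.$$

**Step 2: a finite set of candidates.** Let $\bar G$ consist of the functions that are $(\lambda+1)$-locally in $G$. A tree of depth $\lambda+1$ shattered by $\bar G$ would be shattered by $G$, so $\operatorname{Ldim}(\bar G)\le\lambda$. A function outside $\bar G$ contains an admissible $\sigma$ with $G_\sigma=\emptyset$, so it has weight zero.

We prove the following by induction on $r$. If $\operatorname{Ldim}(\bar G_\tau)\le r$, there is a $\kappa(r+1)$-separated set $K_\tau$ of at most $\sum_{j=0}^r\kappa^j$ total extensions of $\tau$, such that each $g\in\bar G_\tau$ extends $\sigma_f$ for some $f\in K_\tau$.

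For $r=-1$, take the empty set. For $r\ge0$, use (F4) to choose $f\supseteq\tau$ such that imposing $(x,1-f(x))$ on $\bar G_\tau$ leaves dimension at most $r-1$, for every $x\notin\operatorname{dom}\tau$. List the at most $\kappa$ points of $\operatorname{dom}\sigma_f\setminus\operatorname{dom}\tau$ as $x_1,x_2,\dots$. Let $\tau_i$ extend $\tau$ by agreeing with $f$ on $x_1,\dots,x_{i-1}$ and disagreeing at $x_i$. Set
$$K_\tau=\{f\}\cup\bigcup_iK_{\tau_i}.$$
Every extension of $\tau$ extends $\sigma_f$ or some $\tau_i$. To separate $K_\tau$, query the points $x_i$ until the first disagreement with $f$, and then use the tree for $K_{\tau_i}$. The bounds on depth and size follow.

Let $K_D$ be the set obtained for $\tau=\emptyset$ and $r=\lambda$, and put $Z_D=v_D(K_D)$. This set is $t$-separated and has at most $(\kappa+1)^\lambda$ members. Summing (2) over $f\in K_D$ gives
$$v_D(K\setminus K_D)\le\eta Z_D\quad\text{for every $t$-separated }K. \tag{3}$$
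A minimizer $g^*$ of $q_D$ has $v_D(g^*)\ge e^{-\epsilon\min q_D/2}$. Either $g^*\in K_D$, or (3) bounds its weight by $\eta Z_D$. In both cases $Z_D\ge e^{-\epsilon\min q_D/2}$.

The mechanism outputs $f\in K_D$ with probability $P_D(f)=v_D(f)/Z_D$.

**Step 3: privacy.** Admissibility and $\ell$ do not depend on the data, so $v_D\le e^{\epsilon/2}v_{D'}$ for neighbors. Applying (3) for $D'$ with $K=K_D$ gives, for every event $E$,
$$v_D(E\cap K_D)\le e^{\epsilon/2}\big(v_{D'}(E\cap K_{D'})+\eta Z_{D'}\big).$$
Exchanging $D,D'$ and taking $E$ to be everything gives $Z_{D'}\le e^{\epsilon/2}(1+\eta)Z_D$. Hence
$$P_D(E)\le e^\epsilon(1+\eta)(P_{D'}(E)+\eta)\le e^\epsilon P_{D'}(E)+3e\eta\le e^\epsilon P_{D'}(E)+\delta.$$

**Step 4: accuracy.** If $f$ violates the conclusion, it contains some $\sigma$ of size at most $k$ whose extensions in $G$ all have score above $\min q_D+\Delta$. Then $P_D(f)\le\Lambda^\lambda e^{-\epsilon\Delta/2}$. The total failure probability is at most $((\kappa+1)\Lambda)^\lambda e^{-\epsilon\Delta/2}\le\beta$. ∎

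*Proof of Lemma 2.7.* The sets $\{g\ne f\}$, for $g\in G$, have the same VC and Littlestone dimensions as $G$. Given a finitely supported distribution $\mu$ on $Z$, take a net for these sets from (F2). Some $g\in G$ agrees with $f$ on the net, so $\mu(g\ne f)<\gamma/2$. By (F5),
$$\inf_\pi\sup_x\Pr_{g\sim\pi}[g(x)\ne f(x)]\le\gamma/2.$$
Some $\pi$ therefore achieves a value at most $\gamma$. ∎

### A.3 Proof of Theorem 3.2

In Algorithm 1, replacing one weighted record changes each $\operatorname{dist}_w(h,h')$ and each $\operatorname{err}_w(h)$ by at most $1$. The feasible sets defining $\phi(I)$ and $q(g)$ do not depend on the data, so both scores have sensitivity $1$. Step 2 is thus $\epsilon/2$-DP [MT07], and Step 3 is $(\epsilon/2,\delta)$-DP for every $I$. Step 4 is post-processing.

View Steps 3–5 of Algorithm 2 as an algorithm $\mathcal B$ on $n$ slots. Slot $i$ holds $(x_i,p_i)$ if $i\in T$ and is empty otherwise. Given the earlier hypotheses, changing one slot changes one weighted record. By adaptive composition, $\mathcal B$ is $(1,\delta)$-DP.

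Let $D,D'$ differ in record $i$, and let $\Omega$ be the output space. Define
$$M_D(E)=\sum_{T,p}\rho^{|T|}e^{-\rho Q_D(T,p)}\Pr[\mathcal B((x_j,p_j)_{j\in T})\in E].$$
Let $M_D^0(E)$ be the part of this sum with $i\notin T$. In that part, the available pairs and the inputs to $\mathcal B$ are the same for $D$ and $D'$. So $e^{-\rho}M_{D'}^0\le M_D^0\le e^\rho M_{D'}^0$.

Each pair with $i\in T$ is one of at most two extensions of a pair with $i\notin T$. An extension has at most $\rho$ times the weight, since adding a constraint cannot decrease $Q_D$. It also changes only one slot of the input to $\mathcal B$. Therefore
$$M_D^0(E)\le M_D(E)\le(1+2e\rho)M_D^0(E)+2\rho\delta M_D^0(\Omega),\qquad M_D(\Omega)\le(1+2\rho)M_D^0(\Omega).$$
The same inequalities hold for $D'$. Combining them,
$$\frac{M_D(E)}{M_D(\Omega)}\le(1+2e\rho)\,e^{2\rho}(1+2\rho)\frac{M_{D'}(E)}{M_{D'}(\Omega)}+2\rho\delta.$$
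The multiplier is at most $e^{10\rho}=e^\epsilon$, and $2\rho\delta\le\delta$. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

#### A.4.1 Helper lemmas

Let $m$ be as in Algorithm 1. Call $U$ *$\xi$-adequate* for a weighted database if there are $m$ points of $U\times\mathcal S$, with repetitions allowed, such that $\operatorname{dist}_w(h,h')\le\xi$ whenever $h,h'\in H$ agree on them.

If every $u_i$ appears in $U$, then $U$ is $(\alpha W/2)$-adequate. This is (F2) for the distribution with masses $w_i/W$, and it is trivial when $W=0$.

**Lemma A.1 (One Round).** If $U$ is $\xi$-adequate, Algorithm 1 satisfies
$$\mathbb E\operatorname{err}_w(h)\le\min_H\operatorname{err}_w+\xi+\frac{\alpha W}2+\Gamma,\qquad \Gamma=\frac{Cm}\epsilon\Big(L\log\frac{2mL}\delta+\log N\Big).$$

*Proof.* Let $I_0$ list the insensitive values of the $m$ points. Under any $\nu$ feasible for $I_0$ in (1), the pair $h,h'$ agrees on all these points with probability at least $1-2\gamma m=1-\alpha/4$. So $\phi(I_0)\le\xi+\alpha W/4$. The standard bound for the exponential mechanism gives
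$$\mathbb E\phi(I)\le\xi+\frac{\alpha W}4+\frac{4m\log N}\epsilon.$$

Fix $I$, and apply Theorem 2.6 with $\beta=\alpha/4$. Both $k$ and $1/\alpha$ are bounded by a polynomial in $m$, so $\Delta=O(\epsilon^{-1}mL\log(2mL/\delta))$. The failure event contributes at most $\alpha W/4$ to the expected error.

On success, apply Lemma 2.7 to the class $\{g:q(g)\le\min q+\Delta\}$. Replace each function in the resulting mixture by a best extension in $H$. This gives a distribution $\pi'$ that $\gamma$-represents $f$ on $X_I$ and is supported on hypotheses of weighted error at most $\min_H\operatorname{err}_w+\Delta$. In particular, $\pi_{I,f}$ exists.

Both distributions $\gamma$-represent $f$, so $\pi_{I,f}\times\pi'$ is feasible in (1). The inequality $\operatorname{err}_w(h)\le\operatorname{err}_w(h')+\operatorname{dist}_w(h,h')$ now gives
$$\mathbb E_{h\sim\pi_{I,f}}\operatorname{err}_w(h)\le\min_H\operatorname{err}_w+\Delta+\phi(I).$$
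Taking expectations proves the lemma. ∎

Let $\mathsf P$ be the law of a subset of $[n]$ containing each index independently with probability $\rho'=\rho/(1+\rho)$, so that $\mathsf P(T)\propto\rho^{|T|}$. Write $\mathrm{OPT}=\min_H\operatorname{err}_D$. Every $T$ has a pattern $p$ with $Q_D(T,p)=\mathrm{OPT}$, and it has at most $(n+1)^d$ patterns in all. Step 2 of Algorithm 2 therefore satisfies
$$\Pr[T,p]\le\mathsf P(T)\,e^{-\rho(Q_D(T,p)-\mathrm{OPT})},\qquad \Pr[T]\le(n+1)^d\,\mathsf P(T). \tag{4}$$

**Lemma A.2 (Boosting and Relabeling).** Fix $D$, $U$ and $\xi_0\ge0$. Let $\mathcal E$ be a family of sets $T$ for which $U$ is $(W/5+\xi_0)$-adequate in every round of Algorithm 2, for every $p$ and all earlier hypotheses. Then
$$\mathbb ER(g)\le\Pr[T\notin\mathcal E]+O\left(\frac{J\xi_0+dJ^2(L\log(n/\delta)+\log N)}{\epsilon n}\right).$$

*Proof.* We may assume $dL\le n$, since otherwise the bound is trivial. Fix $(T,p)$ with $T\in\mathcal E$. Let $a_{ij}$ count the errors of $h_1,\dots,h_j$ on $(x_i,p_i)$, and put $Y_j=\sum_{i\in T}\Psi_j(a_{ij})$. The identity $\Psi_{j-1}(a)=\frac34\Psi_j(a)+\frac14\Psi_j(a+1)$ gives
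$$Y_j-Y_{j-1}=\operatorname{err}_w(h_j)-W/4,$$
where the weights are those of round $j$.

The relabeled records are realizable, and $1/5+1/80<1/4$. By Lemma A.1, each increment has conditional expectation at most $\xi_0+\Gamma$, where
$$\Gamma=O\big(dJ(L\log(n/\delta)+\log N)\big).$$
Hoeffding's inequality gives $Y_0\le ne^{-J/8}\le1$. The final value $Y_J$ is the number of $i\in T$ with $g(x_i)\ne p_i$. Thus
$$\mathbb E[Y_J\mid T,p]\le1+J(\xi_0+\Gamma). \tag{5}$$

It remains to return to the full database. Let $\mathcal F$ be the family of sets $\{i:g'(x_i)\ne h(x_i)\}$, where $h\in H$ and $g'$ is a majority of $J$ members of $H$. By (F1), $|\mathcal F|\le(n+1)^{d(J+1)}$. Since $\rho'\ge\rho/2$, Chernoff's inequality gives
$$\mathsf P\big(|A\cap T|\le\rho|A|/4\big)\le e^{-\rho|A|/16}.$$
Put $z=16\rho^{-1}(d(J+2)+1)\log(n+1)$. By (4) and a union bound, each of the following statements fails with probability at most $1/n$:

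- every $A\in\mathcal F$ satisfies $|A|\le z+4|A\cap T|/\rho$;
- $Q_D(T,p)\le\mathrm{OPT}+z$.

When both hold, let $h^*$ attain $Q_D(T,p)$, and take $A=\{i:g(x_i)\ne h^*(x_i)\}$. Then $|A\cap T|=Y_J$, so
$$\operatorname{err}_D(g)\le\mathrm{OPT}+2z+4Y_J/\rho.$$
Use $R(g)\le1$ when either statement fails or $T\notin\mathcal E$, and use (5) otherwise. Since $z=O(dJ^2/\epsilon)$, the lemma follows. ∎

#### A.4.2 Proving the theorem and corollary

*Proof of Theorem 3.3.* The list $U$ is $(W/80)$-adequate in every round. Apply Lemma A.2 with $\xi_0=0$ and with $\mathcal E$ containing every $T$. ∎

*Proof of Corollary 3.4.* For (a), take $U=(u_1,\dots,u_n)$. This list is the same for semi-sensitive neighbors, so Theorems 3.2 and 3.3 apply.

For (b), run Algorithm 1 with this list, unit weights, and $\alpha=\sqrt{dL\log n\log(n/\delta)/(\epsilon n)}$. If $\alpha>1$ there is nothing to prove. Otherwise Lemma A.1 gives $\mathbb ER\le\alpha+\Gamma/n=O(\alpha)$.

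For (c), majorities of $J$ hypotheses have at most $(2n+1)^{dJ}$ patterns on $2n$ points. By (F3), the expected excess population risk is at most
$$\mathbb ER(g)+O\big(\log n\sqrt{d/n}\big)\ \text{ in general},\qquad 2\,\mathbb ER(g)+O(d\log^2n/n)\ \text{ if realizable}. \tag{6}$$
Combine this with (a).

For (d), let $U$ list all of $\mathcal U$. ∎

### A.5 Proofs of Theorem 3.5 and Proposition 3.6

We use the following consequence of [ST26, Theorem 1.1]. There are absolute constants $\epsilon_0,\alpha_0,\beta_0>0$ such that, for every sufficiently large $L$, there are an integer $n_0=\Theta(L\log L)$ and a class $G$ with these properties:

- $G$ has VC dimension at most $2$ and Littlestone dimension at most $L$.
- With $\delta_0=1/(2n_0^{1.1})$, no $(\epsilon_0,\delta_0)$-DP algorithm using $n_0$ examples reaches error $\alpha_0$ with probability $1-\beta_0$ on every realizable distribution.

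*Proof of Theorem 3.5.* First let $L$ be large. Let $\mathcal S$ be the domain of $G$, and put $\alpha_1=e^{-\epsilon_0}\alpha_0\beta_0/2$.

Suppose an $(\epsilon_0,\delta_0)$-DP mechanism had expected empirical error rate at most $\alpha_1$ on every realizable database of size $n_0$. Exchanging a training example with a fresh example shows that its expected population error would be at most $e^{\epsilon_0}\alpha_1+\delta_0\le\alpha_0\beta_0$. By Markov's inequality, this contradicts the cited result.

The $(\epsilon_0,\delta_0)$-DP mechanisms with outputs in $\{0,1\}^{\mathcal S}$ form a convex set. This set is compact in the product of the weak topologies, because privacy can be checked on cylinder events. Expected empirical error on a given database is continuous and affine. The minimax theorem thus gives a finitely supported distribution $\Pi$ on realizable databases under which every such mechanism has expected error rate at least $\alpha_1$.

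For bounded $L$, we get such a $\Pi$ directly. Take the two functions on a one-point domain, $n_0=1$, $\delta_0=1/2$, and a uniformly random label. The error rate is then at least $\alpha_1=1/(2(1+e^{\epsilon_0}))$.

Now let $B=\lfloor d/2\rfloor$ and $\mathcal U=\{0,1,\dots,B\}$. Let $H$ consist of all $h$ with $h(0,\cdot)=0$ and $h(b,\cdot)\in G$ for each $b\ge1$. This class has the required dimensions.

Put $r=\lfloor\epsilon_0/\epsilon\rfloor$, and draw $D_1,\dots,D_B$ independently from $\Pi$. Place $r$ copies of $D_b$ in slice $b$, and pad with negative examples in slice $0$. The assumption on $n$ ensures $Brn_0\le n$, and the resulting database is realizable.

Fix all blocks except block $b$. By group privacy, the map from $D_b$ to the output restricted to slice $b$ is $(\epsilon_0,re^{\epsilon_0}\delta)$-DP. Since $rn_0\le n$, we have $re^{\epsilon_0}\delta\le\delta_0$ for small enough $c$. Each block therefore contributes at least $\alpha_1rn_0$ expected errors. Hence
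$$\mathbb ER\ge\frac{\alpha_1Brn_0}n=\Omega\Big(\frac{dL\log(2L)}{\epsilon n}\Big),$$
and some fixed database attains this bound. ∎

*Proof of Proposition 3.6.* For an affine function $l$, draw $u$ uniformly. With probability $1/2$ set $s=l(u)$, and otherwise draw $s$ uniformly. Label the point by $\mathbf 1[s=l(u)]$.

A classifier $g$ with error at most $1/10$ is positive on at least $4/5$ of the graph of $l$. Its density in $\mathbb F_p^2$ is at most $1/5+1/p<3/10$.

Fix $g$ and draw $l$ uniformly. The values $l(u)$ are uniform and pairwise independent. So $p^{-1}\sum_ug(u,l(u))$ has mean equal to the density of $g$ and variance at most $1/(4p)$. By Chebyshev's inequality, $g$ is accurate for at most a $1/p$ fraction of the functions $l$.

Replacing every $(s_i,y_i)$ by $(0,0)$ gives a database whose law does not depend on $l$. By group privacy, the learner's success probability averaged over $l$ is at most $e^{\epsilon n}/p$. This must be at least $1/2$. ∎

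### A.6 Proof of Theorem 4.1

Privacy is Theorem 3.2. For utility, complete the public values to i.i.d. points $x'_1,\dots,x'_N$ from the feature marginal of $P$, independently of $D$.

Fix $(T,p)$, and let $h^*\in H$ realize $p$. In round $j$, the weight of $i\in T$ is $\omega(x_i)$, where
$$\omega(x)=\Psi_j(a(x)+1)-\Psi_j(a(x)),\qquad a(x)=\#\{l<j:h_l(x)\ne h^*(x)\}.$$
Let $\Phi$ contain all functions $\omega$ of this form, over all rounds and all choices of hypotheses, together with all products $\omega\cdot\mathbf 1[h\ne h']$ for $h,h'\in H$. This family does not depend on the data.

Every superlevel set of a member of $\Phi$ has the form $\{x:a(x)\in B\}$ for some $B\subseteq\{0,\dots,J\}$, possibly intersected with $\{h\ne h'\}$. These sets have at most $2^{J+2}(2n+1)^{d(J+3)}$ patterns on $2n$ points.

Apply the relative bounds of (F3) twice, with $\beta=(n+1)^{-d-1}$. The first application is to the points $x'_l$. The second is to the pairs $(x_i,\mathbf 1[i\in T])$ and the sets $A\times\{1\}$, where $A$ ranges over the superlevel sets. These pairs are i.i.d. when $T\sim\mathsf P$. By (4), both conclusions hold under the algorithm's actual law with probability at least $1-2/n$, with $b=O(d\log^2n)$.

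Integrating over superlevel sets extends the bounds to every $\varphi\in\Phi$. Write
$$S_T\varphi=\sum_{i\in T}\varphi(x_i),\qquad S'\varphi=\sum_{l=1}^N\varphi(x'_l),\qquad \zeta=\frac{\rho'n}N.$$
Eliminating the population mean gives
$$S_T\varphi\le4\zeta S'\varphi+(2\zeta+1)b,\qquad \zeta S'\varphi\le4S_T\varphi+(\zeta+2)b. \tag{7}$$

Consider any round, so that $W=S_T\omega$. Apply (F2) to the points $x'_l$ weighted by $\omega$. It gives $m=\operatorname{net}(1/40)$ points of $U\times\mathcal S$ such that any $h,h'$ agreeing on them satisfy $S'(\omega\mathbf 1[h\ne h'])\le S'\omega/80$. If $S'\omega=0$, any points will do. By (7), such $h,h'$ satisfy
$$\operatorname{dist}_w(h,h')\le\frac{\zeta S'\omega}{20}+(2\zeta+1)b\le\frac W5+3(1+\zeta)b.$$

Condition on $D$ and the completed public sample. Apply Lemma A.2 with $\xi_0=3(1+\zeta)b$, and with $\mathcal E$ the family of sets $T$ satisfying (7) for all $\varphi\in\Phi$. The additional term is
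$$\frac{J\xi_0}{\epsilon n}=O\Big(\frac{d\log^3n}{\epsilon n}+\frac{d\log^3n}N\Big).$$
Take expectations, use $\log N\le\log n$, and apply (6). ∎

### A.7 Proof of Theorem 4.2

The case $d=0$ is trivial, and $d\ge1$ implies $L\ge1$. Statement (a) implies (c) by Corollary 3.4(b) and (F3), and it implies (d) by Theorem 4.1. Clearly (c) implies (b).

Assume (b) or (d). Then $H$ is learnable without privacy from finitely many examples, so $d<\infty$.

To bound $L$, we use the lower bound of [ALMM19]. It states that a $(0.1,\,c/(n^2\log n))$-DP learner with error $1/16$ and failure probability $1/16$, for a class of Littlestone dimension $\lambda$, needs $n=\Omega(\log^*\lambda)$ examples. In particular, no such learner exists when $\lambda=\infty$.

Fix $\alpha=1/256$, $\epsilon=0.1$, and a sufficiently large $n$. Restrict the assumed learner to distributions supported on one slice $X_u$. On such inputs, semi-sensitive DP is standard DP, and the public sample in (d) is the constant list $(u,\dots,u)$. By Markov's inequality, we obtain a learner for $H|_{X_u}$ to which the cited bound applies. The same $n$ works for every $u$, so $\log^*\operatorname{Ldim}(H|_{X_u})=O(n)$ uniformly in $u$. Hence $L<\infty$. ∎
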